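# The Price of δ-Optimality in Fast Multi-label Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching speeds up multi-label learning by replacing a large least-squares problem with a small one. Gong, Yuan and Bao certify a sketch by δ-optimality, which says that the two optimal values agree within a factor $1\pm\delta$. They infer that the sketched regressor is accurate on the full data. We determine how far this inference can be carried. If a sketch is δ-optimal with probability $1-\eta$ on every problem with $p$ features, its worst-case median excess loss has order $\delta^2(1+p/\ln(1/\eta))$, for any number of labels. We obtain the worst-case tail probability up to a universal factor. Sketches with i.i.d. rows exhibit a threshold. Without any moment assumption, their excess loss is $O(\delta)$ up to $p=\eta^{-c/\delta^2}$, while beyond $p=\eta^{-C/\delta^2}$ it can grow linearly in $p$.

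**Index Terms.** Multi-label classification, sketching, least squares, lower bounds.

## I. Introduction

Multi-label classification assigns several labels to one instance, such as the topics of a document or the objects in an image. Binary relevance fits one linear regressor per label, which amounts to a least-squares problem with many right-hand sides. Gong, Yuan and Bao [1] accelerate it with a random sketch. Their guarantee, δ-optimality, compares the optimal *value* of the sketched problem with that of the original. What is used for prediction, however, is the sketched *solution*. They pass from value to solution by a short norm argument that uses nothing specific to their sketches. The question is what δ-optimality really implies about the solution.

Earlier solution guarantees start from other hypotheses. The classical analyses assume a subspace embedding together with control of a matrix product [2]–[5], and they do cover the two sketches of [1]. An embedding with distortion δ gives excess loss $O(\delta^2)$ [6], and the optimal error for a given sketch size is studied in [7]. Recent work seeks weaker hypotheses. Isotropy and subspace injectivity give a constant-factor guarantee [8]. Townsend and Wang [9] show that these do not give embedding-style relative error, and recover a bound from injectivity on one more dimension.

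δ-Optimality assumes no isotropy, moments or lower bound on singular values. It contains the Johnson–Lindenstrauss property, but the usual net argument turns that into an embedding only when the failure probability η is exponentially small in the number of features $p$. This paper treats all $p$ and η.

- We bound the tail of the excess loss of every δ-optimal sketch, and match the bound by an example with binary labels. The inference in [1] holds with error $O(\delta)$ exactly when $p=O(\ln(1/\eta)/\delta)$.
- For sketches with i.i.d. rows, the inference holds for exponentially larger $p$ and then fails. We locate the transition at $\ln p\asymp\ln(1/\eta)/\delta^2$.

Section II gives the setting, Section III states the results, and Section IV concludes. The proofs are in the supplementary section.

## II. Value-Preserving Sketch for Multi-label Classification

Let $X\in\mathbb R^{n\times p}$ be the input matrix, $Y\in\mathbb R^{n\times q}$ the output matrix and $S\in\mathbb R^{m\times n}$ a random sketch. Let $V^*$ and $\hat V$ minimize, respectively,
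$$f(V)=\|XV-Y\|_F^2,\qquad g(V)=\|SXV-SY\|_F^2 .$$
Write $\mathcal U$ for the column space of $X$ and $R=Y-XV^*$ for the residual. Throughout, $0<\delta<1$, $0<\eta\le1/2$, and
$$L=\ln(1/\eta),\qquad \gamma=\delta/\sqrt{1-\delta^2}.$$
The symbol $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Definition 1 (δ-Optimal Sketch, after [1]).** $S$ is *$(p,q,\delta,\eta)$-optimal* if, for every fixed $X$ and $Y$, with probability at least $1-\eta$,
$$(1-\delta)f(V^*)\le g(\hat V)\le(1+\delta)f(V^*).$$

Here $X$ may have any rank and $Y$ may be real. The analysis of δ-optimality in [1] likewise makes no use of the labels being binary.

**Definition 2 (Excess Loss).** When $f(V^*)>0$, put $\mathrm{ex}=f(\hat V)/f(V^*)-1$. If $S$ is not injective on $\mathcal U$, then $f$ is unbounded on the minimizers of $g$, and we put $\mathrm{ex}=\infty$.

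All our lower bounds use one instance with binary labels.

**Definition 3 (Hard Instance).** For $n>p$, let $y=e_1+\dots+e_{p+1}$. Every column of $Y$ equals $y$, and the columns of $X$ form a basis of $\mathrm{span}(e_1,\dots,e_{p+1})\cap y^\perp$.

## III. Main Results

### A. General Sketch Guarantee

**Definition 4 (Cap Measure).** For θ uniform on the unit sphere of $\mathbb R^p$, let $\kappa_p(t)=P(|\theta_1|>t)$.

**Theorem 1.** Let $S$ be $(p,q,\delta,\eta)$-optimal. For every instance and every $0<t<1$,
$$P\big(\mathrm{ex}\ge\gamma^2/t^2\big)\le\frac{361\,\eta}{\kappa_p(t)}.$$

**Theorem 2.** Let $0<t\le1$ and $n>p$, and read $\eta/0$ as $\infty$.

(a) There is a sketch that is $(p,q,\delta,\eta)$-optimal for every $q$ and satisfies, on the hard instance,
$$P\big(\mathrm{ex}\ge\gamma^2/t^2\big)\ge\min\Big\{1,\frac{\eta}{6\kappa_p(t)}\Big\}.$$

(b) For any $m\ge C(p/\delta+L/\delta^2)$, there is a sketch with $m$ rows that is $(p,q,\delta,\eta)$-optimal for every $q$ and satisfies, on the hard instance,
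$$P\Big(\mathrm{ex}\ge\frac{\delta^2}{9t^2}\Big)\ge\frac12\min\Big\{1,\frac{\eta}{12\kappa_p(t)}\Big\}.$$

**Remark.** Theorems 1 and 2(a) concern exactly the same loss level. For every $\varepsilon>\gamma^2$, the worst-case probability that $\mathrm{ex}\ge\varepsilon$ is therefore
$$\asymp\min\{1,\ \eta/\kappa_p(\gamma/\sqrt\varepsilon)\}.$$
No union bound over labels is needed. Letting $p\to\infty$ and then $\eta\to0$ gives the leading constant: the worst-case median is $(1+o(1))\gamma^2p/(2L)$. Part (b) shows that the loss occurs at the sketch sizes considered in [1].

### B. I.I.D.-Row Sketch Guarantee

The rows of a subgaussian sketch are i.i.d. We now keep that property and drop every assumption on their distribution.

**Theorem 3.** There are universal constants $c_0,c_1>0$ with the following property. Let $\delta,\eta\le c_0$ and $\ln(p+1)\le c_1L/\delta^2$. If $S$ is $(p,q,\delta,\eta)$-optimal and has i.i.d. rows, then on every instance
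$$P(\mathrm{ex}>20\delta)\le3\eta .$$

**Theorem 4.** There is a universal constant $C_1$ with the following property. Let $\ln(p+1)\ge C_1L/\delta^2$. For all $m\ge m_0(p,q,\delta,\eta)$ and all $n>p$, there is a $(p,q,\delta,\eta)$-optimal sketch with $m$ i.i.d. centered rows and $\mathbb E S^\top S=I$ such that, on the hard instance,
$$P\big(\mathrm{ex}\ge2^{-15}\eta^2\delta^2p\big)\ge1/2 .$$

**Remark.** Theorem 3 does not extend to rows that are only conditionally i.i.d., because the sketch in Theorem 2(b) has such rows.

### C. Worst-Case Excess Loss

Let $\mathcal E$ be the supremum of all ε such that $P(\mathrm{ex}\ge\varepsilon)\ge1/2$ for some $(p,q,\delta,\eta)$-optimal sketch and some instance, with $m,n$ unrestricted. Define $\mathcal E_{\rm iid}$ in the same way for sketches with i.i.d. rows.

**Corollary 1.** For δ and η below a universal constant, and every $q$:

| Sketches | Range of $p$ | Worst-case excess loss |
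|---|---|---|
| all | all | $\mathcal E\asymp\delta^2(1+p/L)$ |
| i.i.d. rows | $p\ge L$ and $\ln(p+1)\le c_1L/\delta^2$ | $\mathcal E_{\rm iid}\asymp\min\{\delta,\delta^2p/L\}$ |
| i.i.d. rows | $\ln(p+1)\ge C_1L/\delta^2$ | $c\eta^2\delta^2p\le\mathcal E_{\rm iid}\le C\delta^2p/L$ |

**Remark.** For fixed η, the loss $\mathcal E_{\rm iid}$ has three regimes. It grows like $\delta^2p$ until $p\approx1/\delta$. It then stays at order δ until $p$ is exponential in $1/\delta^2$. After that it returns to order $\delta^2p$, so independence of the rows no longer helps.

## IV. Conclusion

We have determined what preservation of the optimal value implies for the sketched regressor. In general, value accuracy δ gives solution accuracy $\delta^2(1+p/L)$ and no better. I.i.d. rows guarantee accuracy $O(\delta)$ up to dimension $\exp(\Theta(L/\delta^2))$. The constant in this exponent, and the exact dependence on η above the threshold, remain open.

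## Supplementary: Proofs of the Theorems and Lemmas

### A. Proof of Theorem 1

For a subspace $W$, let $M_W$ be the symmetric operator on $W$ with $w^\top M_Ww=\|Sw\|^2$.

**Lemma 1.** Let $S$ be $(p,q,\delta,\eta)$-optimal, $1\le\dim W\le p+1$ and $M=M_W$. For every unit $x\in W$, each of the following events has probability at most η:

- (a) $|x^\top Mx-1|>\delta$;
- (b) $M$ is singular;
- (c) $M$ is invertible and $|1/(x^\top M^{-1}x)-1|>\delta$.

*Proof.* Take $Y=[x,0,\dots,0]$. The choice $X=0$ gives (a). If $X$ spans $W\cap x^\perp$, then $f(V^*)=1$ and
$$g(\hat V)=\min\{w^\top Mw: w\in W,\ \langle w,x\rangle=1\}.$$
For invertible $M$, the minimum is $1/(x^\top M^{-1}x)$, which gives (c). It is attained at
$$w=M^{-1}x/(x^\top M^{-1}x).\tag{1}$$
For singular $M$, the minimum is zero for almost every $x$. Averaging over $x$ gives (b). ∎

*Proof of Theorem 1.* We may assume $\mathcal U\ne\{0\}$. Let $\mathcal A$ be the event that $S$ is injective on $\mathcal U$, so $P(\mathcal A)\ge1-\eta$. On $\mathcal A$, define the linear map $T:\mathcal U^\perp\to\mathcal U$ by $Tr=\arg\min_{z\in\mathcal U}\|S(r+z)\|$. Then
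$$Y-X\hat V=R+TR,\qquad \mathrm{ex}=\|TR\|_F^2/\|R\|_F^2 .$$

We claim that for fixed unit vectors $r\perp\mathcal U$ and $u\in\mathcal U$,
$$P\big(\mathcal A,\ \langle u,Tr\rangle>\gamma\big)\le3\eta.\tag{2}$$
The argument is that of Wielandt's inequality, restricted to two test vectors. Let $W=\mathcal U+\mathbb Rr$, $M=M_W$ and $\tilde u=\sqrt{1-\delta^2}\,u-\delta r$. Then $\|r\pm\tilde u\|^2=2(1\mp\delta)$. By Lemma 1, with probability at least $1-3\eta$, $M$ is invertible and
$$4\tilde u^\top M^{-1}r=(r+\tilde u)^\top M^{-1}(r+\tilde u)-(r-\tilde u)^\top M^{-1}(r-\tilde u)\le2-2=0 .$$
By (1), $r+Tr$ is a positive multiple of $M^{-1}r$. Hence $\langle\tilde u,r+Tr\rangle\le0$, which says $\langle u,Tr\rangle\le\gamma$. This proves (2).

Now choose the test vectors at random, independently of each other and of $S$. Let $u$ be uniform on the unit sphere of $\mathcal U$, and let $r=R\zeta/\|R\zeta\|$ with $\zeta\sim N(0,I_q)$. Fix a realization of $S$ in $\mathcal A$ with $\mathrm{ex}\ge\gamma^2/t^2$. The quadratic form
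$$\|TR\zeta\|^2-(\gamma^2/t^2)\|R\zeta\|^2$$
has nonnegative mean. Its centered version $F$ satisfies $\mathbb EF^4\le15(\mathbb EF^2)^2$, as diagonalization shows. If $F\not\equiv0$, the Cauchy–Schwarz and Hölder inequalities give (compare [10])
$$P(F\ge0)\ge\frac{(\mathbb E|F|)^2}{4\mathbb EF^2}\ge\frac{(\mathbb EF^2)^2}{4\mathbb EF^4}\ge\frac1{60}.$$
Thus $\|Tr\|\ge\gamma/t$ with probability at least $1/60$ over ζ. Given this, $\langle u,Tr\rangle>\gamma$ with probability at least $\kappa_{\dim\mathcal U}(t)/2\ge\kappa_p(t)/2$. Fubini's theorem and (2) yield
$$P(\mathcal A,\ \mathrm{ex}\ge\gamma^2/t^2)\cdot\kappa_p(t)/120\le3\eta.$$
Adding $P(\mathcal A^c)\le\eta$ finishes the proof. ∎

### B. Proof of Theorem 2

We use three facts.

*First*, suppose $A=S^\top S$ is positive definite, and put $\Omega=RR^\top/\|R\|_F^2$. Then
$$\frac1{\mathrm{tr}(A^{-1}\Omega)}\le\frac{g(\hat V)}{f(V^*)}\le\mathrm{tr}(A\Omega).\tag{3}$$
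The upper bound is $g(\hat V)\le g(V^*)$. The lower bound follows from
$$\|R\|_F^2=\langle R,Y-X\hat V\rangle\le\|A^{-1/2}R\|_F\,g(\hat V)^{1/2}.$$
Instances with $R=0$ satisfy Definition 1 trivially.

*Second*, let $u_l\in\mathbb R^p$ be unit vectors, let $\omega_l\ge0$ sum to one, and put $\Theta=\sum_l\omega_l\langle\theta,u_l\rangle^2$. Then
$$P(\Theta>t^2)\le6\kappa_p(t).\tag{4}$$
This is trivial if $t=1$ or $\kappa_p(t)\ge1/6$. Otherwise $p\ge2$, and $\kappa_p$ is log-concave on $[0,1)$. Indeed, $\kappa_2=(2/\pi)\arccos$ is concave there, and for $p\ge3$ the density of $|\theta_1|$ is log-concave.

Hence there is λ with $\kappa_p(s)\le\kappa_p(t)e^{-\lambda(s-t)}$ for all $s\ge0$. Taking $s=0$ shows $\lambda t>1$. With $s_0=t-1/\lambda$, the Markov and Jensen inequalities give
$$P(\Theta>t^2)\le\frac{\mathbb E(\theta_1^2-s_0^2)_+}{t^2-s_0^2}\le\frac\lambda t\int_{s_0}^\infty2s\,\kappa_p(s)\,ds\le2e\,\kappa_p(t).$$

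*Third*, we recall classical facts about a matrix $G$ with $m\ge C(p/\delta+L/\delta^2)$ rows and i.i.d. $N(0,1/m)$ entries. For this sketch, $g(\hat V)/f(V^*)$ is a convex combination of variables with law $\chi^2_{m-\dim\mathcal U}/m$. By Jensen's inequality it obeys the Chernoff bounds of one such variable. So $G$ is $(p,q,\delta,\eta)$-optimal for every $q$. For one label and $X$ of rank $p$, the error $\hat V-V^*$ is symmetrically distributed, and $\mathrm{ex}$ has the law of a ratio $\chi_p^2/\chi^2_{m-p+1}$ of independent variables.

*Proof of (a).* Take the hard instance, put $r=y/\|y\|$, and let θ be uniform on the unit sphere of its column space $\mathcal U$. Define
$$v=\sqrt\delta\,r+a\theta,\qquad a^2=\frac{\delta(1+\delta)}{(1-\delta)t^2},\qquad S_\theta=\sqrt{1+\delta}\,(I+vv^\top)^{-1/2}.$$
Let $S=S_\theta$ with probability $\rho=\min\{1,\eta/(6\kappa_p(t))\}$, and $S=I$ otherwise.

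To check Definition 1, take any instance and diagonalize its matrix $\Omega=\sum_l\omega_lx_lx_l^\top$. Since $S_\theta^\top S_\theta\preceq(1+\delta)I$, the upper inequality always holds. By (3), the lower one holds whenever
$$v^\top\Omega v\le\frac{2\delta}{1-\delta}=\delta+a^2t^2 .$$
Write the projection of $x_l$ onto $\mathbb Rr+\mathcal U$ as $\alpha_lr+\beta_lu_l$, where $u_l\in\mathcal U$ is a unit vector and $\alpha_l^2+\beta_l^2\le1$. Cauchy–Schwarz gives $\langle v,x_l\rangle^2\le\delta+a^2\langle\theta,u_l\rangle^2$. By (4), the failure probability is at most $6\rho\kappa_p(t)\le\eta$.

On the hard instance with $S=S_\theta$, formula (1) gives
$$r+Tr=\frac{r+\sqrt\delta\,v}{1+\delta},\qquad\text{so}\qquad\mathrm{ex}=\frac{\delta a^2}{(1+\delta)^2}=\frac{\gamma^2}{t^2}.$$

*Proof of (b).* Build $S_0$ as in (a) with parameters $(\delta/3,\eta/2)$. Take an independent Gaussian sketch $G$ with the same parameters, and set $S=GS_0$. Conditioning on $S_0$ shows that $S$ is $(p,q,\delta,\eta)$-optimal. Given $S_0$, the factor $G$ adds a symmetric random vector to $Tr$. With probability at least $1/2$, this does not decrease $\|Tr\|$. ∎

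### C. Proof of Theorem 3

The main step shows that δ-optimality forces moment bounds on the short rows.

**Lemma 2.** Let $\delta,\eta\le c_0$, and let $S$ be $(p,q,\delta,\eta)$-optimal with i.i.d. rows. Let $2\le\dim W\le p+1$, and let $a$ be the projection of a row onto $W$. There is $\tau\le C\delta$ such that $\tilde a=a\mathbf 1\{\|a\|^2\le\tau\}$ satisfies, for all unit $x\in W$,
$$\tfrac14\le m\,\mathbb E\langle\tilde a,x\rangle^2\le7,\qquad m\,\mathbb E\langle\tilde a,x\rangle^4\le C\delta^2/L .$$

*Proof.* Let $a_1,\dots,a_{2m}$ be independent copies of $a$. Put $\xi=\langle a,x\rangle^2$ and $\xi_i=\langle a_i,x\rangle^2$.

*Step 1: two crude bounds.* Divide a plane in $W$ into four double sectors of angle $\pi/4$. One of them contains the projections of all $m$ rows with probability at least $4^{-m}$. If $x_1$ is its axis and $x_2$ its normal, this event forces $\|Sx_2\|\le\tan(\pi/8)\|Sx_1\|$. Lemma 1(a) gives $4^{-m}\le2\eta$, so $m\ge L/3$.

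Next, $\mathbb E\exp(-\sum_{i\le m}\xi_i)\ge e^{-2}/2$, while $e^{-\xi}\le1-0.43\min\{\xi,2\}$. Hence
$$m\,\mathbb E\min\{\xi,2\}\le7.\tag{5}$$
Set $\tau=400(\delta+1/m)$, which is at most 1 for small $c_0$. Then (5) gives the upper bound on the second moment.

*Step 2: short rows carry constant mass.* Let $\bar M=\sum_{i\le2m}a_ia_i^\top$. Split it as $M_1+M_2$ using a uniformly random $m$-element index set $\mathcal I$ and its complement. By Lemma 1, with probability at least $1-6\eta$, both halves are invertible and satisfy
$$\|M_j^{-1/2}(M_jx-x)\|^2=x^\top M_jx-2+x^\top M_j^{-1}x\le3\delta .$$
Since $M_j\preceq\bar M$, this implies
$$\|\bar M^{-1/2}(M_1-M_2)x\|^2\le12\delta.\tag{6}$$

Condition on the rows, with $\bar M$ invertible. Let $z_i=\langle a_i,x\rangle\bar M^{-1/2}a_i$, let $\bar z$ be their average, and put $Q=\sum_i\|z_i-\bar z\|^2$. The vector in (6) is $Z=2\sum_{i\in\mathcal I}(z_i-\bar z)$, and $\mathbb E\|Z\|^2=\frac{2m}{2m-1}Q$.

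Passing to sampling with replacement cannot decrease the expectation of a convex function of a vector sum [11]. Therefore
$$\mathbb E\|Z\|^4\le16\big(Q^2/2+3Q^2/4\big)=20Q^2 .$$
The Paley–Zygmund inequality gives $P(\|Z\|^2\ge Q/2)\ge1/80$. Comparing with (6), we find that $\bar M$ is invertible and $Q\le24\delta$, except with probability $480\eta$.

Except with further probability $2\eta$, we have $3/2\le\sum_i\xi_i\le3$ and every $\xi_i\le2$. On these events,
$$\sum_i\xi_i\,a_i^\top\bar M^{-1}a_i=Q+\frac{x^\top\bar Mx}{2m}\le0.06\,\tau.\tag{7}$$

Call $i$ *crowded* if $\sum_{j\ne i}\langle a_j,a_i\rangle^2>3\|a_i\|^2$. Given $a_i$, this has probability at most $2\eta$ by Lemma 1(a). By (5) and Markov's inequality, the sum of $\min\{\xi_i,2\}$ over crowded indices is at most $1/4$, except with probability $112\eta$.

If $i$ is not crowded and $\|a_i\|^2>\tau$, then
$$a_i^\top\bar M^{-1}a_i\ge\frac{\|a_i\|^4}{a_i^\top\bar Ma_i}\ge\frac{\|a_i\|^2}{\|a_i\|^2+3}\ge\frac\tau4 .$$
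By (7), these indices also contribute at most $1/4$ to $\sum_i\xi_i$. So the rows with $\|a_i\|^2\le\tau$ contribute at least 1, with probability at least $1-594\eta\ge1/2$. Taking expectations gives $m\mathbb E\langle\tilde a,x\rangle^2\ge1/4$.

*Step 3: a variance bound.* Put $\psi_x=\min\{\xi,\tau\}$ and $\Delta_i=\min\{\xi_i,\tau\}-\min\{\xi_{m+i},\tau\}$. Lemma 1(a) gives
$$P\Big(\Big|\sum_{i\le m}(\xi_i-\xi_{m+i})\Big|>2\delta\Big)\le2\eta.$$
We have $|\Delta_i|\le|\xi_i-\xi_{m+i}|$, and swapping the two rows changes the sign of both differences. The contraction principle for tails and Lévy's maximal inequality each cost a factor 2 [12]. Hence
$$P\Big(\max_{k\le m}\Big|\sum_{i\le k}\Delta_i\Big|>2\delta\Big)\le8\eta .$$
As in the Hoffmann-Jørgensen argument, restart the walk whenever it has moved by more than $2\delta$. Each such move has length at most $2\delta+\tau\le2\tau$, so $P(|\sum_i\Delta_i|>2j\tau)\le(8\eta)^j$ for integers $j\ge0$. With $s=L/(4\tau)$, symmetry and this tail bound give
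$$(1+s^2\,\mathrm{Var}\,\psi_x)^m\le\mathbb Ee^{s\sum_i\Delta_i}\le\frac{e^{L/2}}{1-8\sqrt\eta}\le e^L .$$
Since $L/m\le3$, we have $e^{L/m}-1\le7L/m$. Thus
$$m\,\mathrm{Var}\,\psi_x\le112\,\tau^2/L.\tag{8}$$

*Step 4: the number of rows.* For all unit $x$, we know that $\mathbb E\psi_x\in[1/(4m),7/m]$. Fix $a$, and choose $x$ uniformly on the unit circle of a fixed plane in $W$.

If the projection of $a$ onto the plane has squared length at most $16/m$, then $\psi_x\le1/(8m)$ with constant probability. Otherwise $\psi_x\ge8/m$ with probability at least $1/2$. In both cases $\psi_x$ differs from $\mathbb E\psi_x$ by at least $1/(8m)$ with constant probability. By Fubini's theorem, some $x$ has $\mathrm{Var}\,\psi_x\ge c/m^2$.

Now (8) gives $1/m\le C(\delta^2+m^{-2})/L$. Since $L$ is large, it follows that $1/m\le C\delta^2/L$ and $\tau\le C\delta$. Finally, for every unit $x$,
$$m\mathbb E\langle\tilde a,x\rangle^4\le m\mathbb E\psi_x^2\le112\tau^2/L+49/m\le C\delta^2/L.\qquad∎$$

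Lemma 2 and the matrix Chernoff bound would reach only $\ln p\le c/\delta$. To reach the true threshold we use the following auxiliary estimate, for which we claim no priority. It is a rank-one analogue of the bound for independent entries in [13], and it fails for general coefficients [14]. We include a proof for completeness. Its first step uses creation and annihilation operators, an approach to matrix concentration developed in [15].

**Lemma 3.** Let $A_i=w_iu_iu_i^\top$ be finitely many matrices, with unit vectors $u_i\in\mathbb R^d$ and $d\ge2$. Put $\Gamma(h)=\sum_ih_iA_i$ and $\Gamma=\Gamma(\zeta)$, where ζ is standard Gaussian. Let $\sigma^2=\|\sum_iA_i^2\|$ and $\sigma_*^2=\max_{\|x\|=1}\sum_i(x^\top A_ix)^2$. Then
$$\mathbb E\|\Gamma\|\le C(\sigma+\sigma_*\sqrt{\ln d}).$$

*Proof.* Assume $\sigma>0$, and set
$$k=\lceil\ln d\rceil,\quad b=4\sqrt k,\quad J=1+\lceil\log_4k\rceil,\quad K=1+\lceil J\log_2(1+b)\rceil,$$
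$$D=J+K,\quad\lambda=2\sigma+D\sigma_*,\quad\Lambda=3\lambda+b\sigma_* .$$
Since $D\le C\sqrt k$, it suffices to prove $\mathbb E\|\Gamma\|\le C\Lambda$.

*Step 1.* We show that every vector polynomial $y(\zeta)$ of degree at most $D$ satisfies
$$\|\Gamma y\|_{L^2}\le\lambda\|y\|_{L^2}.\tag{9}$$
Multiplication by $\zeta_i$ equals $\partial_i+\partial_i^*$, with adjoints taken in Gaussian $L^2$. Also $\partial_i\partial_j^*-\partial_j^*\partial_i=\mathbf 1\{i=j\}$. For $\mathcal C=\sum_iA_i\partial_i^*$ this gives
$$\mathbb E\|\mathcal Cy\|^2=\sum_i\mathbb E\|A_iy\|^2+\sum_{i,j}\mathbb E\langle A_i\partial_jy,A_j\partial_iy\rangle .$$
Before taking expectations, the double sum is at most
$$\Big(\sum_{i,j}w_i^2\langle u_i,\partial_jy\rangle^2\langle u_i,u_j\rangle^2\Big)^{1/2}\Big(\sum_{i,j}w_j^2\langle u_j,\partial_iy\rangle^2\Big)^{1/2}\le\sigma_*\sigma\sum_i\|\partial_iy\|^2 .$$
The Hermite expansion gives $\sum_i\mathbb E\|\partial_iy\|^2\le D\,\mathbb E\|y\|^2$. So $\mathcal C$ has norm at most $\sqrt{\sigma^2+D\sigma\sigma_*}\le\lambda/2$ on these polynomials. The operator $\mathcal C^*$ lowers the degree, so it obeys the same bound by duality. This proves (9).

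*Step 2.* We show that for every fixed unit $x$,
$$P(\|\Gamma^Jx\|>\Lambda^J)\le e^{-8k}.\tag{10}$$
Let $y_j(h)=(\Gamma+\Gamma(h))^jx$, and for $j<J$ let $E_j=\sup_{\|h\|\le b}\|\Gamma^{K+1}y_j(h)\|$. Expand $y_j(h)$ into words in Γ and $\Gamma(h)$.

In a word with $l$ letters $\Gamma(h)$, apply Cauchy–Schwarz to the $l$ indices of $h$. The squared supremum is at most $b^{2l}$ times the sum of the squared norms obtained by replacing those letters with $A_{i_1},\dots,A_{i_l}$. Take expectations and remove letters from the left, using (9) and $\sum_i\|A_iy\|^2\le\lambda^2\|y\|^2$. Summing over words gives
$$\|E_j\|_{L^2}\le\lambda^{K+1+j}(1+b)^j .$$
Thus $\sum_{j<J}(2\lambda)^{-K}\lambda^{-j-1}E_j$ has mean at most $2^{-K}(1+b)^J\le1/2$. It is therefore at most 1 on a set of ζ of measure at least $1/2$.

The spectral theorem gives $\|\Gamma y\|\le2\lambda\|y\|+(2\lambda)^{-K}\|\Gamma^{K+1}y\|$. Also $\|\Gamma(h)\|\le\sigma_*\|h\|$. On that set, for all $\|h\|\le b$,
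$$\|y_{j+1}(h)\|\le(2\lambda+b\sigma_*)\|y_j(h)\|+\lambda^{j+1}.$$
By induction, $\|\Gamma(\zeta+h)^Jx\|\le\Lambda^J$. By Gaussian isoperimetry [12], the $b$-neighbourhood of the set has measure at least $1-e^{-b^2/2}$. This proves (10).

*Step 3.* Define ν by $d\nu^{2k}=\mathbb E\,\mathrm{tr}\,\Gamma^{2k}$, and suppose that $\nu\ge2\Lambda$. Put $\mu_{i,j}=u_i^\top|\Gamma|^ju_i$. Gaussian integration by parts gives
$$d\nu^{2k}\le2\sum_{j=0}^{k-1}\sum_iw_i^2\,\mathbb E\,\mu_{i,j}\mu_{i,2k-2-j}.\tag{11}$$
Let $l=\min\{j,2J\}$. On the event $\mu_{i,2J}\le\Lambda^{2J}$, log-convexity of moments gives
$$\mu_{i,j}\mu_{i,2k-2-j}\le\mu_{i,l}\mu_{i,2k-2-l}\le\Lambda^l\mu_{i,2k-2-l}.$$
For $s\le2k$ we have $\sum_iw_i^2\mathbb E\mu_{i,s}\le\sigma^2\mathbb E\,\mathrm{tr}|\Gamma|^s\le d\sigma^2\nu^s$. So the contribution of these events to (11) is at most
$$2(2+k4^{-J})\,d\sigma^2\nu^{2k-2}\le6d\sigma^2\nu^{2k-2}.$$

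For the complementary events, use the consequence of Gaussian hypercontractivity that $\|F\|_{L^2}\le3^{\deg F}\|F\|_{L^1}$ for polynomials $F$. Applied to $\mathrm{tr}\,\Gamma^{2k}$, it gives
$$(\mathbb E\|\Gamma\|^{4k})^{1/2}\le9^kd\nu^{2k}\le(5\nu)^{2k}.$$
By (10), Cauchy–Schwarz and $\sum_iw_i^2\le d\sigma^2$, their contribution is at most
$$2k\,d\sigma^2e^{-4k}(5\nu)^{2k-2}\le d\sigma^2\nu^{2k-2}.$$
Hence $\nu^2\le7\sigma^2$, contradicting $\nu\ge2\Lambda$. Therefore $\mathbb E\|\Gamma\|\le d^{1/(2k)}\nu\le2\sqrt e\,\Lambda$. ∎

*Proof of Theorem 3.* We use Tropp's comparison theorem [16, Theorem 2.3]. Let $B_1,\dots,B_m$ be i.i.d. positive semidefinite $d\times d$ matrices with two finite moments. Let Γ be a centered symmetric Gaussian matrix with $\mathrm{Var}\,\mathrm{tr}(A\Gamma)=m\mathbb E(\mathrm{tr}AB_1)^2$ for all symmetric $A$. Put $\sigma_*^2=\max_{\|x\|=1}\mathrm{Var}(x^\top\Gamma x)$. Then, for $s\ge0$,
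$$P\Big(\lambda_{\min}\big(\textstyle\sum_iB_i\big)\le\mathbb E\lambda_{\min}(m\mathbb EB_1+\Gamma)-s\Big)\le2d\,e^{-s^2/(2\sigma_*^2)}.$$

We may assume $\mathcal U\ne\{0\}$. Let $W$ be spanned by $\mathcal U$ and a nonzero column of $R$, and take $B_i=\tilde a_i\tilde a_i^\top$ from Lemma 2. Since $\tilde a$ is bounded, Carathéodory's theorem writes $m\mathbb E\tilde a^{\otimes4}$ as a finite sum $\sum_iw_i^2u_i^{\otimes4}$. So Γ has the form in Lemma 3, with
$$\sigma^2=\big\|m\mathbb E\|\tilde a\|^2\tilde a\tilde a^\top\big\|\le7\tau\le C\delta,\qquad\sigma_*^2\le C\delta^2/L .$$
For small $c_0$ and $c_1$, Lemma 3 gives $\mathbb E\|\Gamma\|\le1/20$. We also have $m\mathbb EB_1\succeq I/4$ and $M_W\succeq\sum_iB_i$. Taking $s=1/10$ yields
$$P(\lambda_{\min}(M_W)\le1/10)\le2(p+1)e^{-cL/\delta^2}\le\eta .$$

Apply Definition 1 to the instances $(0,R)$ and $(X,Y)$. With probability at least $1-3\eta$, Pythagoras' theorem then gives
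$$\|TR\|_F^2\le10\|STR\|_F^2=10\big(\|SR\|_F^2-g(\hat V)\big)\le20\delta\|R\|_F^2.\qquad∎$$

### D. Proof of Theorem 4

The example modifies the coupon-collector obstruction to subspace embedding [17]. A missed coupon would make the sketch singular and destroy δ-optimality. We add a faint Gaussian background that repairs the value but not the solution.

Put $d=p+1$, $K=\ln d$ and $\mu=64/(\delta\eta d)$. For large $C_1$ we have $\mu\le1/2$. Let $B=\mathrm{diag}(\mu I_d,I_{n-d})$. Draw each row independently as follows.

- With probability $Kd/m$, it is $\pm\sqrt{(1-\mu)/K}\,e_j$, with a uniform sign and a uniform $j\le d$.
- Otherwise it has law $N(0,B/(m-Kd))$.

The rows are centered and $\mathbb ES^\top S=I$. Let $N_j\sim\mathrm{Bin}(m,K/m)$ count the rows of the first kind along $e_j$. Let $A$ be diagonal, with entries $\lambda_j=\mu+(1-\mu)N_j/K$ for $j\le d$ and $\lambda_j=1$ otherwise.

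Apply the law of large numbers to the Gaussian rows. On any fixed subspace of dimension at most $p+q$,
$$\sup_{w\ne0}\left|\frac{\|Sw\|^2}{w^\top Aw}-1\right|\to0\quad\text{in probability as }m\to\infty.\tag{12}$$
By Gaussian invariance, the convergence is uniform in $n$ and in the subspace.

*The value is preserved.* For $j\le d$ put $\bar N=N_j/K$. Then
$$\big(\max\{\lambda_j,\lambda_j^{-1}\}-1-\delta/4\big)_+\le\big(2|\bar N-1|-\delta/4\big)_++\lambda_j^{-1}\mathbf 1\{\bar N<1/2\}.$$
We bound the mean of the right side in three parts.

- By the Cauchy–Schwarz and Chernoff inequalities, the first term has mean at most $3K^{-1/2}e^{-K\delta^2/384}$.
- In the second term, the case $1\le N_j<K/2$ contributes at most $Ke^{-K/8}$.
- The case $N_j=0$ contributes at most $e^{-K}/\mu=\delta\eta/64$.

Since $K\ge C_1L/\delta^2$, the total is at most $\delta\eta/16$.

For any instance, $\mathrm{tr}(A^{\pm1}\Omega)$ is a fixed convex combination of the $\lambda_j^{\pm1}$. Markov's inequality gives, for each sign,
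$$P\big(\mathrm{tr}(A^{\pm1}\Omega)>1+\delta/2\big)\le\eta/4.\tag{13}$$
By (3), the sketch $A^{1/2}$ preserves the value within $1\pm\delta/2$ with probability at least $1-\eta/2$. For large $m$, the distortion in (12) on the span of the columns of $X$ and $Y$ is at most $\delta/4$ with probability at least $1-\eta/2$. Hence $S$ is $(p,q,\delta,\eta)$-optimal.

*The solution is inaccurate.* Take the hard instance and $r=y/\sqrt d$. As $m\to\infty$, the counts converge jointly to independent Poisson variables of mean $K$. So some $N_j$ vanishes with limiting probability $1-(1-1/d)^d>1-1/e$. By (13), $r^\top A^{-1}r\le3/2$ except with probability $\eta/4$.

When both events hold, the $j$-th coordinate of $A^{-1}r/(r^\top A^{-1}r)$ is at least $2/(3\mu\sqrt d)$. By (1) and (12), the difference between this vector and $r+Tr$ tends to zero in probability. Since $1-1/e-\eta/4>1/2$, for large $m$ we have, with probability at least $1/2$,
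$$\mathrm{ex}=\|r+Tr\|^2-1\ge\frac1{4\mu^2d}-1=2^{-14}\eta^2\delta^2d-1\ge2^{-15}\eta^2\delta^2p .$$
The last inequality holds for large $C_1$. ∎

### E. Proof of Corollary 1

We use the standard bound $\kappa_p(t)\le2e^{-pt^2/2}$, and the bound $\kappa_p(t)\ge\frac14e^{-3pt^2}$ for $t\le1/2$. For the latter, write $\theta=\zeta/\|\zeta\|$. The independent events $\sum_{i\ge2}\zeta_i^2\le2p$ and $\zeta_1^2>3pt^2$ have probabilities at least $1/2$ and $\frac12e^{-3pt^2}$, and together they force $|\theta_1|>t$.

Theorem 1 with $t^2=\min\{1/4,L/(6p)\}$ bounds the tail probability by $1444\sqrt\eta<1/2$. Theorem 2(a) with $t^2=\min\{1,2\ln(12/\eta)/p\}$ gives probability 1. These prove the first row of the table.

The upper bounds in the other rows follow from the first row and Theorem 3. For the lower bound in the second row, take the Gaussian sketch of Section B with $m\asymp p/\delta+L/\delta^2$. Its excess loss is at least $cp/m$ with probability at least $1/2$. The lower bound in the third row is Theorem 4. ∎
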